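Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Generalized Concave Copulae and Ultrametric Dependence

Eventual convexity of separable chance constraints is commonly derived by assuming that the copula of the random vector is δ-γ-concave, at least in its upper tail. We ask what this assumption says about the dependence being modelled. If the components are pairwise tail independent, it forces the pairwise tail orders, truncated at 2, to satisfy an ultrametric inequality, whatever the values of δ and γ. Consequently, in dimension $m\ge3$, almost no Gaussian copula satisfies the assumption. We also prove a converse. A nondegenerate Gaussian copula whose correlations are positive and at least $(m-3)/(m-1)$ satisfies the assumption if and only if its correlations form an ultrametric. For arbitrary positive correlations we give necessary conditions and sufficient conditions that differ only in equality cases. In dimension 2, the excluded correlations are exactly those in $(-1/\sqrt2,0)$. By contrast, every nondegenerate Student copula satisfies the assumption.

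**Keywords:** Chance constraints; Copulae; Generalized concavity; Tail order; Ultrametric

**AMS Subject Classification:** 90C15; 62H05; 26B25; 60G70

## 1. Introduction

A separable joint chance constraint restricts a decision vector to the set

$$M(p)=\{x\in\mathbb R^n:\ \mathbb P[\xi\le g(x)]\ge p\},\qquad \mathbb P[\xi\le g(x)]=C\big(F_1(g_1(x)),\dots,F_m(g_m(x))\big). \tag{1}$$

Here $g:\mathbb R^n\to\mathbb R^m$ is a constraint mapping, and the random vector $\xi$ has marginal distribution functions $F_i$ and copula $C$. Prékopa's theory [12] makes $M(p)$ convex when $g$ is concave and $\xi$ is log-concave. Outside that setting one looks for eventual convexity, that is, convexity for all $p$ close to 1.

Henrion and Strugarek obtained eventual convexity for independent components [5] and then for log-exp-concave copulae [6]. Van Ackooij [14] introduced the larger class of δ-γ-concave copulae and showed that the property is needed only on a box $[q,1]$. All Archimedean copulae belong to this class [15].

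Less is known about elliptical copulae. For the upper tail of the Gaussian copula, [14, Section 6] gives a concavity property of the density, but does not decide whether the copula itself belongs to the class. Laguel et al. [9] accommodate the Gaussian copula by replacing the powers $u^\gamma$ with normal scores, which changes the requirement on the marginals. Elliptical distributions are treated directly in [16]. The recent papers [18, 19] use a Gumbel–Hougaard copula or independence. Quasi-concave copulae in dimension 2 are studied in [1].

The works [6, 14, 15] enlarge the list of usable copulae. Since δ, γ and $q$ can all be chosen freely, one might expect the list eventually to contain every reasonable copula. In this paper we ask the opposite question: *which patterns of dependence does δ-γ-concavity forbid?*

An obstruction appears in dimension 3. Among three pairwise tail independent components, no pair can have a tail order that is smaller than 2 and also smaller than those of both other pairs (Theorem 3.2). For a Gaussian copula this reads

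$$\rho_{ij}\le\max\{\rho_{ik},\rho_{jk},0\}\qquad\text{for all distinct } i,j,k .$$

Positive correlations must therefore themselves be the distances of an ultrametric. This excludes the usual block models, in which correlation is stronger within groups than between them.

Most of the work goes into the converse (Theorem 5.3 and Corollary 5.4). For positive correlations, ultrametricity is the only obstruction when $m=3$, and more generally when all correlations are at least $(m-3)/(m-1)$. A further obstruction does occur for $m=4$. Student copulae are tail dependent, and we show that they meet no obstruction (Theorem 6.1).

Section 2 fixes notation and Section 3 proves the ultrametric inequality. Section 4 develops tools for the Gaussian copula, which are applied in Section 5. The Student copula is treated in Section 6, and Section 7 returns to the sets $M(p)$. We close with the cases that remain open.

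## 2. Notations and Generalized Concavity

Operations on vectors are componentwise, and correlation matrices $R=(\rho_{ij})$ are always positive definite. For $a,b>0$ and $\lambda\in[0,1]$, let $m_\alpha(a,b,\lambda)=(\lambda a^\alpha+(1-\lambda)b^\alpha)^{1/\alpha}$. This is extended by continuity to $\alpha\in\{0,\pm\infty\}$, and is set to 0 when $ab=0$. It is nondecreasing in $\alpha$. The following restates [14, Definition 3.3].

**Definition 2.1:** Let $\delta\in[-\infty,\infty]$, $\gamma\in\mathbb R$ and $q\in(0,1)^m$. A copula $C$ is *δ-γ-q-concave* if

$$C(m_\gamma(u,v,\lambda))\ge m_\delta(C(u),C(v),\lambda)\qquad\text{for all } u,v\in[q,1],\ \lambda\in[0,1]. \tag{2}$$

We call $C$ *admissible* if this holds for at least one triple $(\delta,\gamma,q)$.

A δ-γ-concave copula satisfies (2) for every $q$, and log-exp-concavity is the case $\delta=\gamma=0$. Condition (2) weakens as δ decreases and as γ increases. It passes to the margins of $C$, by setting the other coordinates equal to 1.

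If $C$ is twice continuously differentiable on $(0,1)^m$, put

$$D_\gamma(u,\dot u)=\dot u^{\mathsf T}\nabla^2C(u)\dot u-(\gamma-1)\sum_i\frac{\partial_iC(u)}{u_i}\,\dot u_i^2 . \tag{3}$$

We use the following form of the classical second order test for quasi-concavity.

**Lemma 2.2:** Consider the pairs $(u,\dot u)$ with $q<u<1$, $\dot u\neq0$ and $\nabla C(u)\cdot\dot u=0$. If $C$ is δ-γ-q-concave, then $D_\gamma\le0$ at all such pairs. If $D_\gamma<0$ at all such pairs, then $C$ is $(-\infty)$-γ-q-concave.

**Proof:** Curves $\lambda\mapsto m_\gamma(\cdot,\cdot,\lambda)$ satisfy $\ddot u=(1-\gamma)\dot u^2/u$, so $D_\gamma$ is the second derivative of $C$ along them. A pair with $D_\gamma>0$ gives a strict local minimum along such a curve, which contradicts (2).

Conversely, suppose that (2) fails with $\delta=-\infty$. By continuity it fails for two points of the open box. Then $C$ has an interior minimum on the curve joining them, and there $\nabla C\cdot\dot u=0$ and $D_\gamma\ge0$. □

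**Definition 2.3:** A symmetric array $(a_{ij})_{i\ne j}$ is *ultrametric* if $a_{ij}\le\max\{a_{ik},a_{jk}\}$ for all distinct $i,j,k$. Equivalently, in every triple the largest value occurs at least twice.

## 3. Generalized Concavity and Tail Orders

Let $U$ have distribution function $C$, and set

$$T_{ij}(s)=\mathbb P[U_i>1-s,\ U_j>1-s],\qquad \kappa_{ij}=\sup\{\beta:\ T_{ij}(s)=O(s^\beta)\text{ as } s\downarrow0\}\in[1,\infty].$$

The pair $(i,j)$ is *tail independent* if $T_{ij}(s)=o(s)$. When $T_{ij}$ is regularly varying, $\kappa_{ij}$ is the upper tail order of [8] and $1/\kappa_{ij}$ is the coefficient of Ledford and Tawn [10]. We assume no such regularity.

**Lemma 3.1:** Let $C$ be δ-γ-q-concave and let $L(a)=1-C(1-a)$. As $\varepsilon\downarrow0$, uniformly for $a,b\in[0,\varepsilon]^m$,

$$L\big(\tfrac{a+b}2\big)\le\max\{L(a),L(b)\}+O(\varepsilon^2).$$

If $\delta>-\infty$, the maximum may be replaced by $\frac12(L(a)+L(b))$.

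**Proof:** Taylor's formula gives $m_\gamma(1-a,1-b,\frac12)=1-\frac{a+b}2+O(\varepsilon^2)$. Since copulae are Lipschitz, (2) yields the first claim. If $\delta>-\infty$, we may take δ finite. The same expansion then applies to the right-hand side of (2), because $L(a),L(b)\le m\varepsilon$. □

**Theorem 3.2:** Let $C$ be δ-γ-q-concave and let the pair $(i,j)$ be tail independent.

1. For every $k\notin\{i,j\}$ we have $\kappa_{ij}\ge\min\{\kappa_{ik},\kappa_{jk},2\}$.
2. If $\delta>-\infty$, then $T_{ij}(s)=O(s^2)$.

In particular, if $C$ is admissible and all pairs are tail independent, then the array $\max\{1/\kappa_{ij},1/2\}$ is ultrametric.

**Proof:** Let $e_1,\dots,e_m$ be the unit vectors. Take

$$a=2s(e_i+e_j),\qquad r=L(a)=4s-T_{ij}(2s),\qquad b=re_k,$$

so that $L(b)=r$. The value $L(\frac{a+b}2)$ is the probability of a union of three events, whose probabilities are $s$, $s$ and $r/2\le2s$. Bonferroni's inequality gives

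$$L\big(\tfrac{a+b}2\big)\ge r+\big[\tfrac12T_{ij}(2s)-T_{ij}(s)\big]-T_{ik}(2s)-T_{jk}(2s). \tag{4}$$

The first claim is trivial if the minimum equals 1. Otherwise take $1<\beta<\min\{\kappa_{ik},\kappa_{jk},2\}$ and put $\chi(s)=T_{ij}(s)/s$. By (4) and Lemma 3.1, there is a constant $K$ such that, for small $s$,

$$\chi(2s)-\chi(s)\le Ks^{\beta-1}. \tag{5}$$

Sum (5) over $s/2,s/4,\dots$. Since $\chi$ tends to 0 at 0, we obtain $\chi(s)=O(s^{\beta-1})$. Hence $\kappa_{ij}\ge\beta$.

If $\delta>-\infty$, apply Lemma 3.1 to the same $a$ and to $b=0$. This gives $2s-T_{ij}(s)\le2s-\frac12T_{ij}(2s)+O(s^2)$, which is (5) with $\beta=2$. The same summation proves the second claim. □

**Remark 3.1:** The third component contributes an almost linear term to $L$, and so turns quasi-convexity into approximate convexity in the other two. For exactly additive functions this mechanism is due to Debreu and Koopmans [3]. A different link between convexity and tree metrics is known in discrete convex analysis [7].

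**Example 3.3** Consider an inverted max-stable model [17], in which $1-U$ has an extreme value copula. Then $T_{ij}(s)=s^{\vartheta_{ij}}$, where $\vartheta_{ij}$ is the extremal coefficient. Suppose that the components are attached to sites, and that $\vartheta_{ij}\in(1,2)$ increases strictly with distance. Then $C$ is not admissible as soon as some three sites have a unique closest pair.

## 4. Tools for the Gaussian Copula

### 4.1. Derivatives

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $X\sim\mathcal N(0,R)$ have copula $C_R$. In Sections 4 and 5 we write $x=\Phi^{-1}(u)$ and $\varphi_i=\varphi(x_i)$, and we define

$$P_i=\mathbb P[X\le x\mid X_i=x_i],\qquad P_{ij}=\mathbb P[X\le x\mid X_i=x_i,\ X_j=x_j],$$

$$z_{ij}=\frac{x_j-\rho_{ij}x_i}{\sqrt{1-\rho_{ij}^2}},\qquad z_i=\min_{j\ne i}z_{ij},\qquad V_{ij}=\frac{\varphi_i\,\varphi(z_{ij})}{\sqrt{1-\rho_{ij}^2}} .$$

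Thus $V_{ij}=V_{ji}$ is the density of $(X_i,X_j)$ at $(x_i,x_j)$. The first and the mixed second derivatives of $x\mapsto\mathbb P[X\le x]$ are

$$G_i=\varphi_iP_i,\qquad W_{ij}=V_{ij}P_{ij}\quad(i\neq j).$$

We also put $d_i=\sum_{j\ne i}W_{ij}$ and $Q_\rho(a,b)=2ab-\rho(a^2+b^2)$.

We have $\partial_iC_R=P_i$, and $P_i$ depends only on the differences $x_j-\rho_{ij}x_i$. Hence $\varphi_i\,\partial P_i/\partial x_i=-\sum_{j\ne i}\rho_{ij}W_{ij}$. With $\dot u_i=\varphi_ih_i$ this gives

$$\nabla C_R\cdot\dot u=\sum_iG_ih_i,\qquad D_\gamma=\sum_{i<j}W_{ij}Q_{\rho_{ij}}(h_i,h_j)-(\gamma-1)\sum_i\frac{P_i}{u_i}\varphi_i^2h_i^2 . \tag{6}$$

For $m=2$, this Hessian is familiar from Gaussian noise stability [11].

Let $t(\rho)=\sqrt{(1-\rho)/(1+\rho)}$, a decreasing function. With $\rho=\rho_{ij}$, direct computation gives

$$z_{ij}=t(\rho)x_i+\frac{x_j-x_i}{\sqrt{1-\rho^2}}=\sqrt{1-\rho^2}\,x_j-\rho z_{ji}. \tag{7}$$

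If three components have correlations $\sigma,\rho,\rho$, their determinant $(1-\sigma)(1+\sigma-2\rho^2)$ is positive. It follows that

$$\rho\,t(\sigma)<\sqrt{1-\rho^2}. \tag{8}$$

### 4.2. An inequality for bipartite forms

For a nonempty finite set $I$, $s\in(0,\infty)^I$ and $\theta\in[0,1]$, define

$$\omega_\theta(s)=\frac{\big(\sum s_i^{1-\theta}\big)\big(\sum s_i^{1+\theta}\big)}{\big(\sum s_i\big)^2}=1+\frac{\sum_{i<j}2s_is_j\big[\cosh(\theta\log(s_i/s_j))-1\big]}{\big(\sum s_i\big)^2}.$$

This is nondecreasing in θ, and equals 1 if $|I|=1$. The power series of cosh shows that $\cosh(\theta y)-1\le\theta^2(\cosh y-1)$. For $|I|\ge2$ and $\theta>0$ we therefore get

$$\omega_\theta(s)-1\le\theta^2\,\frac{\sum_{i<j}(s_i-s_j)^2}{(\sum s_i)^2}<\theta^2(|I|-1). \tag{9}$$

**Lemma 4.1:** Let $I,J$ be disjoint nonempty finite sets, $\rho\in(0,1)$, $\theta\in[0,1]$ and $s\in(0,\infty)^I$. Let $a_i=s_i^{1-\theta}$ on $I$, let $a_j>0$ be arbitrary on $J$, and put

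$$S(h)=\sum_{i\in I,\,j\in J}a_ia_jQ_\rho(h_i,h_j).$$

1. Suppose that $(1-\rho^2)\omega_\theta(s)<1$. If $h\ne0$ and $S(h)\ge0$, then $\sum_Ia_ih_i$, $\sum_Ja_jh_j$ and $\sum_Is_ih_i$ are nonzero and have the same sign.
2. Suppose that $(1-\rho^2)\omega_\theta(s)>1$. Then $S(h)>0$ for some $h$ with $\sum_Is_ih_i=0$.

**Proof:** Normalize $a$ to a probability on each of $I$ and $J$. Denote the corresponding means by $\bar h_I,\bar h_J$ and the $L^2$ norms by $\|h\|_I,\|h\|_J$. Then $S(h)$ is a positive multiple of

$$2\bar h_I\bar h_J-\rho\big(\|h\|_I^2+\|h\|_J^2\big).$$

In $L^2(I)$, the angle between the constant vector $\mathbf 1$ and $s^\theta$ has cosine $\omega_\theta(s)^{-1/2}$.

In case 1 this angle is less than $\arcsin\rho$. The hypothesis gives $\bar h_I\bar h_J>0$, and we may assume that both means are positive. Then $2\bar h_I\|h\|_J\ge2\bar h_I\bar h_J\ge2\rho\|h\|_I\|h\|_J$, so the angle between $h|_I$ and $\mathbf 1$ is at most $\arccos\rho$. The angle between $h|_I$ and $s^\theta$ is thus less than $\pi/2$. This means that $\sum_Is_ih_i>0$.

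In case 2, let $h|_I$ be the projection of $\mathbf 1$ onto the orthogonal complement of $s^\theta$. Then $\bar h_I=\sqrt{1-1/\omega_\theta(s)}\,\|h\|_I>\rho\|h\|_I$. It remains to take $h_j=\|h\|_I$ on $J$. □

### 4.3. Estimates in the upper tail

In this subsection $R$ is ultrametric with positive entries.

**Definition 4.2:** For $N\subseteq\{1,\dots,m\}$ with $|N|\ge2$, let $\sigma(N)$ be the largest correlation between distinct elements of $N$. An index $j\notin N$ *dominates* $N$ if $\rho_{ij}>\sigma(N)$ for some $i\in N$. By ultrametricity, $\rho_{ij}$ then has the same value $\rho=\rho(N,j)$ for all $i\in N$. We set

$$\theta(N,j)=\frac{\rho\,t(\sigma(N))}{\sqrt{1-\rho^2}},$$

which lies in $(0,1)$ by (8).

Consider a sequence of points $x$ with $x_1=\min_ix_i\to\infty$. The other coordinates may grow at arbitrary rates. We suppress the sequence index and pass to subsequences freely. In particular, we assume that the finitely many ratios considered below converge in $[0,\infty]$. The notation $a\lesssim b$ means $a=O(b)$ along the sequence, and $a\asymp b$ means $a\lesssim b\lesssim a$. The letter $c$ denotes positive constants.

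Put

$$s_i=\lim\varphi_i/\varphi_1,\qquad N=\{i:\ s_i>0\}.$$

Then $x_1(x_i-x_1)\to-\log s_i$ for $i\in N$, and $x_1(x_i-x_1)\to\infty$ for $i\notin N$.

**Lemma 4.3:**

1. If $P_i\le\frac12$, then $d_i\gtrsim G_i$. If $P_i\ge\frac12$, then $z_i\ge0$ and $d_i\asymp\varphi_i\varphi(z_i)$.
2. We have $W_{ij}\lesssim e^{-c(x_i+x_j)^2}\max\{G_i,G_j\}$.
3. If $z_i\to\infty$ and $z_{ij}/z_i\to1$, then $P_{ij}\to1$.

**Proof:** 1. Given $X_i=x_i$, the event $X\le x$ is a polyhedron $\{\langle n_l,Z\rangle\le z_{il},\ l\ne i\}$. Here $Z$ is standard normal in $\mathbb R^{m-1}$ and the $n_l$ are linearly independent unit vectors. The polyhedron has measure $P_i$, and its Gaussian perimeter is $\sum_l\varphi(z_{il})P_{il}\le d_i/\varphi_i$.

The Gaussian isoperimetric inequality [2, 13] states that a set of measure $P$ has perimeter at least $\varphi(\Phi^{-1}(P))$. This function of $P$ is at least $2\varphi(0)P$ on $[0,\frac12]$, and it decreases on $[\frac12,1]$. Since $P_i\le\Phi(z_i)$, both lower bounds follow, as does $z_i\ge0$ when $P_i\ge\frac12$. The upper bound follows from $W_{il}\le V_{il}$.

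2. Write $|y|^2=y^{\mathsf T}R^{-1}y$. Let $y^*$ minimize $|y|$ on the convex set $Y=\{y\le x:\ y_i=x_i,\ y_j=x_j\}$. Put $\mu=R^{-1}y^*$ and $r=|y^*|\ge\max\{x_i,x_j\}$. On $Y$ we have $|y|^2\ge r^2+|y-y^*|^2$. Integrating the density of $X$ over $Y$ gives $W_{ij}\lesssim e^{-r^2/2}$.

For $l\ne i,j$, optimality shows that either $\mu_l=0$, or $\mu_l<0$ and $y_l^*=x_l>0$. Thus $r^2=\mu\cdot y^*\le\mu_ix_i+\mu_jx_j$. One of these two multipliers, say $\mu_i$, is therefore at least $r/2$. The point $y'=y^*-\mu_ie_i/(R^{-1})_{ii}$ satisfies

$$y'\le x,\qquad y_j'=x_j,\qquad |y'|^2=r^2-\mu_i^2/(R^{-1})_{ii}\le(1-c)r^2 .$$

Integrating the density over $\{y_j=x_j,\ y_l'-1\le y_l\le y_l'\text{ for } l\ne j\}$ gives $G_j\ge e^{-(1-c)r^2/2-O(r)}$. The claim follows.

3. Given $\langle n_j,Z\rangle=z_{ij}$, the variable $\langle n_l,Z\rangle$ with $l\neq i,j$ has variance at most 1. Its mean $\langle n_l,n_j\rangle z_{ij}$ is eventually at most $(1-c)z_i$, whereas its threshold is $z_{il}\ge z_i$. □

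The next lemma shows that the indices outside $N$ drop out of the constraint $\sum G_ih_i=0$ and do not interact with each other.

**Lemma 4.4:**

1. We have $z_1\gtrsim x_1$. For $i\in N$ we have $z_i=z_1+O(1/x_1)$, $P_i\to1$ and $d_i\asymp d_1$.
2. For $i\notin N$ we have $G_i^2/d_i=o(\varphi_1^2/d_1)$.
3. For distinct $i,j\notin N$ we have $W_{ij}^2=o(d_id_j)$.

**Proof:** Choose $l$ with $z_1=z_{1l}$. By (7), $z_1\ge t(\rho_{1l})x_1$. We first show that $z_i\le z_1$ for every $i\ne1$. If $\rho_{1i}\ge\rho_{1l}$, then $z_{i1}\le t(\rho_{1i})x_1\le z_1$. Otherwise $i\neq l$, and ultrametricity gives $\rho_{il}=\rho_{1l}$. Then $z_{il}\le z_{1l}$, because $x_i\ge x_1$.

1. Let $i\in N\setminus\{1\}$. Lowering $x_i$ to $x_1$ changes every $z_{jk}$ by $O(1/x_1)$ and makes the $i$-th coordinate minimal. The preceding argument then gives $z_1\le z_i+O(1/x_1)$. Since $z_1\le z_{1i}\lesssim x_1$, we get $\varphi(z_i)\asymp\varphi(z_1)$. For every $i\in N$ we now have $z_i\to\infty$, so $P_i\to1$. Lemma 4.3(1) gives $d_i\asymp d_1$.

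2. In both cases of Lemma 4.3(1) we obtain $G_i^2/d_i\lesssim\varphi_i/\varphi(z_1)$, using $0\le z_i\le z_1$ in the second case. On the other hand, $\varphi_1^2/d_1\asymp\varphi_1/\varphi(z_1)$.

3. Suppose that the claim fails. Since $W_{ij}\le\min\{d_i,d_j\}$, we then have $W_{ij}\asymp d_i\asymp d_j$. Consider the conditions

$$z_j\ge0,\qquad z_{ji}\gtrsim x_i,\qquad z_{ji}^2\le z_j^2+O(1). \tag{10}$$

*Step 1: (10) implies $\rho_{1j}<\rho_{ij}$.* The map $\rho\mapsto(x_1-\rho x_j)/\sqrt{1-\rho^2}$ is decreasing, because its derivative has the sign of $\rho x_1-x_j$. If $\rho_{1j}\ge\rho_{ij}$, it follows that $z_{ji}\ge z_{j1}+(x_i-x_1)$. Since $z_{j1}\ge z_j\ge0$,

$$x_i(x_i-x_1)\lesssim z_{ji}(z_{ji}-z_{j1})\le z_{ji}^2-z_j^2=O(1).$$

This contradicts $i\notin N$.

*Step 2: (10) holds for one labelling of the pair.* By Lemma 4.3(2), we may label the pair so that $d_j\asymp W_{ij}\lesssim e^{-c(x_i+x_j)^2}G_j$. Lemma 4.3(1) then forces $P_j\ge\frac12$ and $z_j\ge0$, and gives

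$$\varphi(z_j)\asymp\varphi(z_{ji})P_{ij}\lesssim e^{-c(x_i+x_j)^2}.$$

Since $z_{ji}\ge z_j$, this proves (10) and also $P_{ij}\gtrsim1$. By Step 1, $\sigma:=\rho_{1j}<\rho:=\rho_{ij}$. By ultrametricity, $\rho_{1i}=\rho$.

*Step 3: (10) also holds with $i$ and $j$ exchanged.* From (10) and (7) we get $z_{ji}\le z_{j1}+o(1)\le t(\sigma)x_j+o(1)$. Hence, by (7) and (8),

$$z_{ij}\ge\big(\sqrt{1-\rho^2}-\rho\,t(\sigma)\big)x_j-o(1)\gtrsim x_j .$$

Now $G_i$ is the integral of $W_{ij}=V_{ij}P_{ij}$ over the $j$-th coordinate, from $-\infty$ to $x_j$. The function $P_{ij}$ is Lipschitz in $x$, with a constant depending only on $R$. So there is a fixed $\varepsilon>0$ such that $P_{ij}\gtrsim1$ persists when $x_j$ is lowered by any amount in $[\varepsilon,2\varepsilon]$. Because $z_{ij}\to\infty$, such a shift multiplies $V_{ij}$ by a factor that tends uniformly to infinity.

Therefore $d_i\asymp W_{ij}=o(G_i)$. Lemma 4.3(1) now gives $z_i\ge0$ and $\varphi(z_i)\lesssim\varphi(z_{ij})$, which completes Step 3.

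Step 1, with $i$ and $j$ exchanged, yields $\rho_{1i}<\rho_{ij}$. This contradicts $\rho_{1i}=\rho$. □

**Lemma 4.5:** For $i\in N$ and $j\ne i$, the limit $w_{ij}=\lim W_{ij}/d_1$ is finite, and $\sum_{j\ne1}w_{1j}=1$. Suppose that $|N|\ge2$ and let $\sigma=\sigma(N)$.

1. There is $w\ge0$ such that, for distinct $i,j\in N$, we have $w_{ij}=w\,(s_is_j)^{1/(1+\sigma)}$ if $\rho_{ij}=\sigma$, and $w_{ij}=0$ otherwise.
2. Let $j\notin N$, and suppose that $w_{ij}>0$ for some $i\in N$. Then $j$ dominates $N$ and $\zeta=\lim z_{1j}/x_1\in(0,t(\sigma)]$. With $\rho=\rho(N,j)$,
$$w_{lj}=w_{1j}\,s_l^{1-\theta}\quad(l\in N),\qquad\text{where }\theta=\frac{\rho\zeta}{\sqrt{1-\rho^2}}\le\theta(N,j).$$

**Proof:** The identity $\sum_jw_{1j}=1$ follows from the definition of $d_1$. For $i\in N$ we have $V_{ij}\lesssim\varphi_i\varphi(z_i)\asymp d_1$. If $V_{ij}\gtrsim d_1$, then $z_{ij}^2\le z_i^2+O(1)$. In that case $z_{ij}=z_i+O(1/x_1)$, and $P_{ij}\to1$ by Lemma 4.3(3). Thus $w_{ij}=\lim V_{ij}/d_1$ in every case.

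For $i,j\in N$ and $\rho=\rho_{ij}$, the density $V_{ij}$ is a constant depending on ρ times

$$(\varphi_i\varphi_j)^{1/(1+\rho)}\exp\Big(-\frac{\rho(x_i-x_j)^2}{2(1-\rho^2)}\Big).$$

The exponential tends to 1 and $\varphi_1\to0$. This proves claim 1.

For claim 2, ultrametricity provides $i'\in N$ with $\rho_{ii'}=\sigma$. Hence

$$z_{ij}\le z_{ii'}+O(1/x_1)=t(\sigma)x_i+O(1/x_1).$$

Since $x_1(x_j-x_i)\to\infty$, (7) forces $t(\rho_{ij})<t(\sigma)$. So $j$ dominates $N$. For $l\in N$ we then have $z_{lj}=z_{1j}-\rho(x_l-x_1)/\sqrt{1-\rho^2}$. This gives $0<\zeta\le t(\sigma)$ and $\varphi(z_{lj})/\varphi(z_{1j})\to s_l^{-\theta}$. Therefore $V_{lj}/V_{1j}\to s_l^{1-\theta}$. □

## 5. Admissibility of the Gaussian Copula

### 5.1. Correlations of arbitrary sign

**Lemma 5.1:** The bivariate Gaussian copula with correlation $\rho\in(-1,1)$ is admissible if and only if $\rho\notin(-1/\sqrt2,0)$.

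**Proof:** We use Lemma 2.2 and (6), with $W_{12}=V_{12}$.

Let $\rho\ge0$. A nonzero $h$ with $G_1h_1+G_2h_2=0$ has $h_1h_2<0$, so $D_1<0$.

Let $\rho\le-1/\sqrt2$. For $x>0$ we have $z_{12},z_{21}\ge x_1+x_2$. As $\min_ix_i\to\infty$, it follows that $P_i\to1$ and $W_{12}=o(\min\{\varphi_1^2,\varphi_2^2\})$. For any $\gamma>1$ we thus have $D_\gamma<0$ for all $h\neq0$ and all $u$ near $(1,1)$.

Let $-1/\sqrt2<\rho<0$, and let γ and $q$ be arbitrary. Fix $x_2>\Phi^{-1}(q_2)$, let $x_1\to\infty$ and take $h=(1,-G_1/G_2)$. Then $D_\gamma=(|\rho|+o(1))W_{12}+O(\varphi_1^2)$. Since $z_{12}/x_1\to|\rho|/\sqrt{1-\rho^2}<1$, we have $W_{12}/\varphi_1^2\to\infty$. So $D_\gamma>0$ eventually. □

We recall from [8, 10] that a Gaussian pair with correlation $\rho\in(-1,1)$ satisfies

$$T_{ij}(s)\sim c_\rho\,s^{2/(1+\rho)}\big(\log(1/s)\big)^{-\rho/(1+\rho)}\qquad(s\downarrow0),\quad c_\rho>0 . \tag{11}$$

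**Theorem 5.2:** Let $C_R$ be δ-γ-q-concave.

1. No $\rho_{ij}$ lies in $(-1/\sqrt2,0)$, and $\rho_{ij}\le\max\{\rho_{ik},\rho_{jk},0\}$ for all distinct $i,j,k$.
2. If $\delta>-\infty$, then $\rho_{ij}\le0$ for all $i\ne j$. If $\gamma\le0$, then $\rho_{ij}\ge0$ for all $i\ne j$.

In particular, for $m\ge3$ the matrices $R$ with $C_R$ admissible form a Lebesgue null set. In every dimension, $C_R$ is log-exp-concave only for $R=I$.

**Proof:** Claim 1 follows from Lemma 5.1, Theorem 3.2(1) and (11). The first half of claim 2 follows from Theorem 3.2(2) and (11). If $\gamma\le0$, then (2) holds with $\gamma=0$. Apply it to the midpoint of $((1-s)^2,1)$ and $(1,(1-s)^2)$ in the margin $(i,j)$. This gives $T_{ij}(s)\ge s^2$ for small $s$, and hence $\rho_{ij}\ge0$.

The three correlations of a triple cannot all be at most $-1/\sqrt2$, since $R$ is positive definite. By claim 1, every triple therefore contains a zero correlation or two equal ones. This is a null set of matrices. □

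**Remark 5.1:** In dimension 2, the hypothesis of [14, Lemma 6.1] holds for every $\rho<0$. Lemma 5.1 shows that the upper tail concavity of the density considered there need not pass to the copula, for any δ and γ.

### 5.2. Positive correlations

Let $R$ be ultrametric with positive entries. The following conditions are required for every $N$ with $|N|\ge2$ and every $s\in(0,\infty)^N$, with $\sigma=\sigma(N)$.

**(A)** For every nonzero $h\in\mathbb R^N$ with $\sum_Ns_ih_i=0$,
$$\sum_{i<j\text{ in } N,\ \rho_{ij}=\sigma}(s_is_j)^{1/(1+\sigma)}\,Q_\sigma(h_i,h_j)<0 .$$

**(B)** For every $j$ dominating $N$,
$$\big(1-\rho(N,j)^2\big)\,\omega_{\theta(N,j)}(s)<1 .$$

**Theorem 5.3:** Let all entries of $R$ be positive.

1. If $R$ is ultrametric and satisfies (A) and (B), then $C_R$ is $(-\infty)$-1-q-concave for some $q$.
2. If $C_R$ is admissible, then $R$ is ultrametric and satisfies (A) and (B) with $\le$ in place of $<$.

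**Proof:** 1. Suppose not. Lemma 2.2 and (6) provide a sequence of pairs $(x,h)$ with

$$\min_ix_i\to\infty,\qquad h\ne0,\qquad \sum_iG_ih_i=0,\qquad D_1\ge0 .$$

After extraction and relabelling we are in the setting of Section 4.3. Normalize $h$ by $\sum_id_ih_i^2=d_1$.

Call a pair *heavy* if it meets $N$ and $w_{ij}>0$. Every other pair satisfies $W_{ij}^2=o(d_id_j)$. This follows from Lemma 4.4(1) if the pair meets $N$, and from Lemma 4.4(3) if it does not. For these pairs, $W_{ij}h_ih_j=o(d_1)$.

If $i$ belongs to $N$ or to a heavy pair, then $d_i\gtrsim d_1$, so we may assume that $h_i$ has a finite limit $h_i^*$. For $i\notin N$, Lemma 4.4(2) gives $G_ih_i=o(\varphi_1)$. Dividing the constraint by $\varphi_1$, we obtain

$$\sum_{i\in N}s_ih_i^*=0. \tag{12}$$

Let $\rho_0>0$ be the smallest entry of $R$, and put

$$S^*=\sum_{\text{heavy}}w_{ij}Q_{\rho_{ij}}(h_i^*,h_j^*),\qquad \eta=\lim\frac1{d_1}\sum_{\text{not heavy}}W_{ij}(h_i^2+h_j^2).$$

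In the limit, the inequality $D_1\ge0$ and the normalization become

$$S^*\ge\rho_0\eta\ge0,\qquad \sum_{\text{heavy}}w_{ij}\big((h_i^*)^2+(h_j^*)^2\big)=1-\eta . \tag{13}$$

Suppose first that $h^*$ vanishes on $N$. Then all cross terms in $S^*$ vanish, so $S^*\le-\rho_0(1-\eta)$. This contradicts (13).

Otherwise $|N|\ge2$ by (12), and Lemma 4.5 applies. It writes $S^*$ as a nonnegative combination of the form in (A) and of forms from Lemma 4.1, with $I=N$, $J=\{j\}$ and $\theta\le\theta(N,j)$. The first form is negative by (A) and (12). The others are negative by (B), the monotonicity of $\omega_\theta$, Lemma 4.1(1) and (12). At least one coefficient is positive, since $\sum_jw_{1j}=1$. Hence $S^*<0$, which again contradicts (13).

2. Ultrametricity follows from Theorem 5.2. Fix $N$ and $s$, labelled and scaled so that $1\in N$ and $s_1=\max_is_i=1$. Let $x_1\to\infty$ and put $x_i=x_1-(\log s_i)/x_1$ for $i\in N$.

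For (A), work with the margin indexed by $N$. Then $w>0$ in Lemma 4.5, because $\sum_jw_{1j}=1$.

For (B), work with the margin indexed by $N\cup\{j\}$, and let $\rho=\rho(N,j)$. Choose $\zeta\in(t(\rho),t(\sigma))$ and define $x_j$ by $z_{1j}=\zeta x_1$. By (7), $x_j/x_1$ is a constant larger than 1. Since $z_{1i}\ge t(\sigma)x_1$ for $i\in N\setminus\{1\}$, we get $w=0$ and $w_{1j}=1$.

In both cases $z_1\le t(\sigma)x_1+o(1)$ with $t(\sigma)<1$, so $\varphi_1^2=o(d_1)$. Take any $h^*$ satisfying (12), and change its first coordinate by $o(1)$ so that $\sum G_ih_i=0$. The term containing γ in (6) is then $o(d_1)$. Divide the inequality $D_\gamma\le0$ of Lemma 2.2 by $d_1$ and pass to the limit.

In the first case this gives the weak form of (A). In the second, Lemma 4.1(2) gives $(1-\rho^2)\omega_\theta(s)\le1$ for $\theta=\rho\zeta/\sqrt{1-\rho^2}$. Letting $\zeta\uparrow t(\sigma)$ gives the weak form of (B). □

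**Corollary 5.4:** Let $m\ge3$, and suppose that all $\rho_{ij}$ are positive and at least $(m-3)/(m-1)$. The following are equivalent:

1. $C_R$ is admissible;
2. $C_R$ is $(-\infty)$-1-q-concave for some $q$;
3. $R$ is ultrametric.

For $m=3$ this covers every correlation matrix with positive entries.

**Proof:** By Theorem 5.3, it suffices to derive (A) and (B) from ultrametricity. The lower bound says that $(m-2)t(\sigma)^2\le1$ for every off-diagonal entry σ. Let $\rho\in(0,1)$ be such that $\theta=\rho\,t(\sigma)/\sqrt{1-\rho^2}\le1$, and let $s$ have at most $m-1$ coordinates. By (9),

$$\omega_\theta(s)<1+(m-2)\theta^2\le\frac1{1-\rho^2}. \tag{14}$$

This proves (B).

For (A), take $\rho=\sigma=\sigma(N)$, so that $1-\theta=1/(1+\sigma)$. The relation "$i=j$ or $\rho_{ij}<\sigma$" is an equivalence relation on $N$ with at least two classes. The form in (A) is half the sum, over the classes $I$, of the forms $S$ of Lemma 4.1 with $J=N\setminus I$ and $a=s^{1-\theta}$.

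Suppose that one of these forms is nonnegative at some $h\ne0$. By (14), Lemma 4.1(1) applies to both $(I,J)$ and $(J,I)$. So $\sum_Is_ih_i$ and $\sum_Js_jh_j$ are nonzero and have the same sign, whence $\sum_Ns_ih_i\ne0$. This proves (A). □

Some lower bound on the correlations is needed as soon as $m=4$.

**Example 5.5** Let $\rho_{12}=\rho_{13}=\rho_{23}=\sigma=0.01$ and $\rho_{14}=\rho_{24}=\rho_{34}=\rho=1/\sqrt3$. This matrix is ultrametric, and it is positive definite because $3\rho^2<1+2\sigma$. For $N=\{1,2,3\}$ we have $\theta(N,4)^2=99/202>0.7^2$. With $s=(32,1,1)$,

$$\omega_{0.7}(s)=\frac{(2^{1.5}+2)(2^{8.5}+2)}{34^2}>1.52>\frac1{1-\rho^2}.$$

The weak form of (B) fails, so $C_R$ is not admissible.

## 6. The Student Copula

**Theorem 6.1:** Let $C$ be the Student copula with $\nu>0$ degrees of freedom and any positive definite correlation matrix. For every $\gamma>1$ there is $q$ such that $C$ is $(-\infty)$-γ-q-concave. If $\nu\ge1$, this also holds for $\gamma=1$.

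**Proof:** Let $X$ be the underlying Student vector and $f$ its marginal density. Let $x_i$ be the $u_i$-quantile of $f$, and put $r_i=\sqrt{\nu+x_i^2}$.

Given $X_i=x_i$, the vector $((X_j-\rho_{ij}x_i)/r_i)_{j\ne i}$ has a nondegenerate Student law that does not depend on $x_i$ [4]. Let $\Psi_i$ be its distribution function. Then $P_i:=\partial_iC=\Psi_i(y)$, where $y_j=(x_j-\rho_{ij}x_i)/r_i$. We have

$$\frac{\partial y_j}{\partial x_j}=\frac1{r_i},\qquad\frac{\partial y_j}{\partial x_i}=-\frac{\nu\rho_{ij}+x_ix_j}{r_i^3}.$$

Put $b_i=r_if(x_i)$ and $\dot u_i=b_ih_i$, and define

$$W_{ij}=b_ib_j\,\partial_i\partial_jC=r_jf(x_i)\,\partial_j\Psi_i(y),\qquad \tau_{ij}=\frac{\nu\rho_{ij}+x_ix_j}{r_ir_j}.$$

The chain rule gives

$$D_1=\sum_{i<j}W_{ij}\big[-(h_i-h_j)^2+(1-\tau_{ij})(h_i^2+h_j^2)\big].$$

Assume that $x_1=\min_ix_i\ge1$. The constants below depend only on ν and $R$. All $y_l$ are at least $-1$, so $P_i\asymp1$. If $x_j\le x_i$, then also $|y_j|\le2$. Since $\Psi_i$ has a continuous positive density and bounded marginal densities, this gives $\partial_j\Psi_i(y)\asymp1$. Thus

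$$W_{ij}\asymp x_jx_i^{-\nu-1},\qquad 1-\tau_{ij}\lesssim x_j^{-2}\qquad(x_j\le x_i).$$

Let $\ell_i=x_1x_i^{-\nu-1}\le\ell_1$ and $E=\sum_i\ell_i(h_i-h_1)^2$. Then $W_{1i}\asymp\ell_i$ for $i\neq1$, and $W_{ij}(1-\tau_{ij})\lesssim x_1^{-2}\min\{\ell_i,\ell_j\}$. Consequently, for some constants $c,K>0$,

$$D_1\le-cE+Kx_1^{-2}\big(E+\ell_1h_1^2\big). \tag{15}$$

Let $h\ne0$ satisfy the constraint $\sum_iP_ib_ih_i=0$. Then $h$ is not constant, so $E>0$. Write the constraint as $h_1\sum_iP_ib_i=-\sum_iP_ib_i(h_i-h_1)$. Since $b_i\asymp x_i^{-\nu}$, we get

$$\ell_1h_1^2\lesssim\sum_i(x_1/x_i)^{\nu-1}\,\ell_i(h_i-h_1)^2 .$$

If $\nu\ge1$, the right-hand side is at most $E$. Then (15) gives $D_\gamma\le D_1<0$ for all $\gamma\geq1$ once $x_1$ is large.

If $\nu<1$ and $\gamma>1$, the term subtracted in (3) is at least a constant times $(\gamma-1)x_1^{-2\nu}h_1^2$. For large $x_1$ it absorbs $Kx_1^{-2}\ell_1h_1^2=Kx_1^{-\nu-2}h_1^2$, so again $D_\gamma<0$. Lemma 2.2 concludes the proof. □

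## 7. Consequences for Eventual Convexity

The positive results can be inserted into [14, Theorem 4.1]. We repeat its short argument in the case that we need.

**Corollary 7.1:** In (1), let $C$ be a Student copula with $\nu\ge1$, or a Gaussian copula as in Theorem 5.3(1). Suppose that there are $\alpha_i\in\mathbb R$ and $b_i>0$ such that $g_i\ge0$ and

$$g_i(\lambda x+(1-\lambda)x')\ge m_{\alpha_i}(g_i(x),g_i(x'),\lambda),\qquad F_i(m_{\alpha_i}(y,y',\lambda))\ge\lambda F_i(y)+(1-\lambda)F_i(y')$$

for all $x,x'\in\mathbb R^n$, $y,y'\ge b_i$ and $\lambda\in[0,1]$. Then $M(p)$ is convex for all $p>\max_i\max\{q_i,F_i(b_i)\}$, where $q\in(0,1)^m$ depends only on $C$.

**Proof:** Choose $q$ such that $C$ is $(-\infty)$-1-q-concave. On $M(p)$ we have $F_i(g_i(x))\ge p$, and hence $g_i(x)\ge b_i$ and $F_i(g_i(x))\ge q_i$. The two hypotheses show that $F_i\circ g_i$ satisfies the concavity inequality between any two points of $M(p)$. It remains to use the monotonicity of $C$ and (2). □

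When the ultrametric inequality is violated, eventual convexity itself can fail, even for the simplest data.

**Example 7.2** Suppose that $\rho_{ij}>\max\{\rho_{ik},\rho_{jk}\}$ for some distinct $i,j,k$. For $m\ge3$ this holds for almost every $R$. Let ξ have copula $C_R$ and uniform marginals on $[0,1]$, and let $g(x)=x$. By (11),

$$\tfrac12T_{ij}(2s)-T_{ij}(s)\sim(2^{\kappa_{ij}-1}-1)\,T_{ij}(s),\qquad T_{ik}(2s)+T_{jk}(2s)=o(T_{ij}(s)),$$

with $\kappa_{ij}>1$. For small $s$, (4) therefore shows that $1-a$ and $1-b$ belong to $M(1-r)$ while their midpoint does not. The number $r=r(s)$ is positive, continuous in $s$ and tends to 0. So $M(p)$ is nonconvex for *every* $p<1$ sufficiently close to 1.

This failure depends on the marginals. With normal marginals and the same copula and mapping, $M(p)$ is convex by [12].

## 8. Conclusions and Perspectives

Under pairwise tail independence, δ-γ-concavity imposes an ultrametric structure on the truncated tail orders, and no choice of δ, γ or $q$ removes it. This excludes almost all Gaussian copulae in dimension at least 3, although all nondegenerate Student copulae are admissible.

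We have determined the admissible Gaussian copulae in dimension 2, for positive correlations in dimension 3, and for correlations at least $(m-3)/(m-1)$ in dimension $m\ge4$. For other positive matrices, only the equality cases of (A) and (B) remain undecided. For $m\ge3$ and matrices with a nonpositive entry, we have proved only the necessary conditions of Theorem 5.2.

Our proofs do not give a numerical value for $q$. An explicit bound would turn Corollary 7.1 into a computable probability threshold.
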